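# The possible orders of simultaneous approximation by neural networks with a finitely smooth activation function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xie and Cao proved that networks with one hidden layer of $n$ neurons approximate a $d$-variate function of smoothness $r$, together with its derivatives $D^\alpha$, with errors $O(n^{-(r-|\alpha|)/d})$. Their proof needs an activation function that is smooth near a point at which none of its derivatives vanishes. We determine how far the denominator $d$ can be lowered for such activation functions in $C^s(\mathbb R)$, where $d\ge2$ and $s<r$. Let $\delta_j$ be the infimum of the possible denominators when the derivatives up to order $j$ are approximated. Then $d-1\le\delta_0\le\dots\le\delta_s\le d$, and every such sequence is realized by a sigmoidal activation function. For the functions constructed, the upper and lower bounds agree up to logarithmic factors, with no restriction on the weights. In particular, for $r\ge2$, function values alone can be approximable with order $n^{-r/(d-1)}$ while networks with bounded gradient have worst-case error at least $c(n\log n)^{-r/d}$.

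## 1. Introduction

We begin with the notation. Throughout, $d\ge2$ and $I=[-1,1]^d$. For a function $f$ of $X=(x_1,\dots,x_d)\in I$, put
$$\|f\|=\sup_{X\in I}|f(X)|,\qquad \|f\|_j=\max_{|\alpha|\le j}\|D^\alpha f\|.$$
For $r\in\mathbb N$, let $W^r$ consist of the functions $f\in C^{r-1}(I)$ with $\|f\|_{r-1}\le1$ whose derivatives of order $r-1$ are Lipschitz with constant $1$. The polynomials of total degree at most $m$ in $d$ variables form the space $\Pi_m^d$. Positive constants $c,C$ may change from line to line and do not depend on $n$, $m$ or $f$.

A feed-forward neural network (FNN) with one hidden layer and activation function $\varphi$ has the form
$$N(X)=\sum_{i=1}^n c_i\,\varphi(\lambda_i(X)),\qquad \lambda_i(X)=W_i\cdot X+b_i .$$
The set of these networks, with arbitrary real parameters, is denoted by $\mathcal N_{\varphi,n}$. The function $\varphi$ is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. We call it *admissible* if it is infinitely differentiable near $0$ and $\varphi^{(\nu)}(0)\ne0$ for all $\nu\ge0$.

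For a continuous $\varphi$, the FNNs are dense in $C(I)$ exactly when $\varphi$ is not a polynomial [1]. For the approximation of function values, two rates are classical. Mhaskar [2] obtained the order $n^{-r/d}$ for admissible activation functions. Maiorov and Meir [3] showed that, up to a logarithm, it cannot be improved for the logistic function or for piecewise polynomials. On the other hand, sums of $n$ arbitrary ridge functions have the exact order $n^{-r/(d-1)}$ [4–6], and Maiorov and Pinkus [7] constructed a sigmoidal function whose networks attain it.

Density results for simultaneous approximation are due to Hornik et al. [8] and Li [9], and an early error estimate is due to Attali and Pagès [10]. Xie and Cao [11] proved that for an admissible $\varphi$ and $f\in W^r$ there is $N\in\mathcal N_{\varphi,n}$ with
$$\|D^\alpha f-D^\alpha N\|\le Cn^{-(r-|\alpha|)/d},\qquad |\alpha|\le r-1. \tag{1}$$
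They state this for $\varphi\in C^\infty(\mathbb R)$, but their networks use $\varphi$ only near $0$. The same orders were recently obtained in Sobolev norms with prescribed inner parameters [12,13], where they are optimal among linear methods. For deep networks, special activation functions that also control derivatives are constructed in [14].

In (1) and in [12,13], the denominator of the exponent is the same however many derivatives are approximated. This leads to a question. If an activation function improves (1) for the values, must it also improve (1) for the derivatives? We know of no earlier result on this. For $\varphi\in C^j(\mathbb R)$ and $j<r$, define
$$E_n(\varphi;r,j)=\sup_{f\in W^r}\ \inf_{N\in\mathcal N_{\varphi,n}}\|f-N\|_j,$$
$$\delta(\varphi;r,j)=\inf\{\delta>0:\ E_n(\varphi;r,j)=O(n^{-(r-j)/\delta})\}.$$
Our main result is the following.

*Let $0\le s<r$ be integers. As $\varphi$ ranges over the admissible functions in $C^s(\mathbb R)$, or only over the sigmoidal ones among them, the sequences $(\delta(\varphi;r,j))_{j=0}^s$ are exactly those satisfying*
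$$d-1\le\delta_0\le\delta_1\le\dots\le\delta_s\le d. \tag{2}$$

Thus an improvement of the exponent in (1) always passes to derivatives of lower order, and need not pass to any derivative of higher order. The functions we construct have any prescribed finite smoothness. We do not prove that they can be taken in $C^\infty(\mathbb R)$.

The idea of storing a list of profiles in the activation function comes from [7]. The counting of signs of polynomial moments comes from [4]. Limits of networks whose break hyperplanes merge were studied for ReLU in [15]. We add two devices. Each profile is stored as a staircase, so that its derivatives above a chosen order vanish off a very small set. It is also covered by high, narrow spikes, which cannot be cancelled by fewer than a chosen number of neurons.

Section 2 contains three lemmas on piecewise polynomial functions. In Section 3 we construct the activation function and approximate polynomials by its networks. Section 4 proves the error bounds and the necessity of (2).

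## 2. Sums of piecewise polynomial terms

Let $|E|$ be the Lebesgue measure of $E\subset I$, normalized by $|I|=1$, and put
$$\rho(G)=\inf\{\varepsilon>0:\ |\{|G|>\varepsilon\}|\le\varepsilon\}.$$
The functional $\rho$ is subadditive and describes convergence in measure. Moreover, $\rho(G)\le|\{G\ne0\}|$.

The *window* of an affine function $\lambda$ is the interval $\lambda(I)$. If it has length $L>0$, integration in the variable with the largest coefficient gives
$$|\{X\in I:\lambda(X)\in A\}|\le \frac dL\,\operatorname{meas}(A\cap\lambda(I)). \tag{3}$$

Fix $\sigma\in\mathbb N$. By a *spline* we mean a compactly supported, right-continuous, piecewise polynomial function of degree at most $\sigma$ with finitely many knots. No smoothness is required, and derivatives are taken piece by piece. A spline can be written as $g(t)=\sum_{\mu=0}^\sigma a_\mu(t)t^\mu$, where the $a_\mu$ are constant between knots. With $q,q_\mu\in\Pi_\sigma^d$, $c\in\mathbb R$ and $\lambda$ affine, we use three kinds of *terms*:

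- a *simple term* is $q(X)\,\mathbf 1\{\lambda(X)\ge0\}$, with knot $0$;
- an *exponential term* is $c\,e^{\lambda(X)}\,\mathbf 1\{|\lambda(X)|\le1\}$, with knots $\pm1$;
- a *$g$-term* is $\sum_\mu q_\mu(X)\,a_\mu(\lambda(X))$, with the knots of $g$.

We call the function $\lambda$ inside the indicator or inside the $a_\mu$ the *selector* of the term. An exponential term is *loose* if the affine function in its exponent is allowed to differ from its selector.

Every function $c\,g^{(j)}(\lambda)$ is a $g$-term. If $g$ has $Z$ knots, a $g$-term is a sum of $Z$ simple terms. A dilation of $g$ does not change the set of $g$-terms.

**Lemma 2.1.** *Let $G_\nu$ be sums of terms whose number and kinds, including the splines $g$, do not depend on $\nu$. Suppose that $\rho(F_\nu-G_\nu)\to0$, where $\|F_\nu\|\le1$. Along a subsequence, we can delete some terms and replace each remaining selector by an affine function $\lambda^*$ independent of $\nu$, so that the resulting sums $G_\nu^*$ have the following properties.*

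(a) *$|\{G_\nu\ne G_\nu^*\}|\to0$. If the selectors of a $g$-term converge to a nonconstant function, the term is kept and $\lambda^*$ is that limit. If their norms tend to infinity, it is deleted.*

(b) *Cut $I$ by the hyperplanes $\{\lambda^*=z\}$, where $\lambda^*$ is nonconstant and $z$ is a knot of its term. On each open cell, $G_\nu^*$ coincides with an entire function $u_\nu$, and $\sup_\nu\|u_\nu\|<\infty$, the norm being taken over all of $I$.*

**Proof.** Normalize the selectors of simple terms to have norm at most $1$. Pass to a subsequence along which each sequence of selectors $\lambda_\nu$ either converges or tends to infinity in norm. In the second case, (3) shows that the term vanishes off a set of measure tending to $0$, and we delete it.

Suppose that $\lambda_\nu\to\lambda$. We take $\lambda^*=\lambda$, unless $\lambda$ is a constant equal to a knot $z$. In that case we may assume either that $\lambda_\nu\equiv z$, and take $\lambda^*=z$, or that $(\lambda_\nu-z)/\|\lambda_\nu-z\|\to\mu\ne0$, and take $\lambda^*=z+\tau\mu$ with a small $\tau>0$. For almost every $X$, the numbers $\lambda_\nu(X)$ and $\lambda^*(X)$ eventually have the same position relative to all knots. This proves (a).

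On a cell, $u_\nu$ is a polynomial of degree at most $\sigma$ plus a bounded number of exponentials with bounded frequencies. For large $\nu$, we have $|u_\nu|\le2$ on a set $E_\nu$ occupying at least half of the cell. The Turán–Nazarov inequality [16] states that
$$\sup_J|v|\le e^{\operatorname{meas}(J)\max_i|\mu_i|}\Big(\frac{C\operatorname{meas}J}{\operatorname{meas}E}\Big)^{k-1}\sup_E|v|$$
for $v(t)=\sum_{i=1}^kc_ie^{\mu_it}$, an interval $J$ and a set $E\subset J$ of positive measure. It also applies when a polynomial of degree $\sigma$ is added to $v$, with $k$ increased by $\sigma+1$, since such a polynomial is a limit of sums of $\sigma+1$ exponentials with small frequencies.

Take polar coordinates at a point of $I$ where $|u_\nu|$ is largest. Some ray meets $E_\nu$ in a set whose length is bounded below independently of $\nu$. The inequality on that ray gives (b). □

**Lemma 2.2.** *Let $\mathcal G$ be a finite set of splines, $L\in\mathbb N$ and $\varepsilon>0$. There is $\zeta>0$ with the following property. Let $G$ be a sum of at most $L$ terms, each simple, exponential, or a $g$-term with $g\in\mathcal G$. If $\|F\|\le1$ and $\rho(F-G)\le\zeta$, then*
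$$\int_I|F-G^*|\,dX\le\varepsilon$$
*for a sum $G^*$ whose terms are, one by one, of the same kinds as those of $G$, except that the exponential terms may be loose.*

**Proof.** Otherwise there are counterexamples $F_\nu,G_\nu$ with $\zeta_\nu\to0$, and we may assume that the kinds of their terms are fixed. The functions $G_\nu^*$ of Lemma 2.1 are uniformly bounded almost everywhere, and $F_\nu-G_\nu^*\to0$ in measure. Hence $F_\nu-G^*_\nu\to0$ in $L^1(I)$, a contradiction. □

The next lemma shows that spikes can force the neurons that use a profile $p$ to occur in groups of at least $K$.

**Lemma 2.3.** *Let $p$ be a spline and $n,L,K\in\mathbb N$. Let*
$$T_k(t)=\sum_{z\in\Lambda_k}e_z(t-z)_+^\sigma,\qquad e_z\ne0,\quad k=1,\dots,K,$$
*be splines. Assume that the sets $\Lambda_k$ are disjoint, that their union is algebraically independent over $\mathbb Q$, and that each has at least $2L+2n+\sigma+1$ points strictly between any two consecutive knots of $p$.*

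*For every $\varepsilon>0$ there are $A,\eta>0$ with the following property. Put $T_0=A(T_1+\dots+T_K)$. Let $0\le j<\sigma$, $n'\le n$ and*
$$G=G_0+\sum_{i=1}^{n'}c_iT_{k_i}^{(j)}(\lambda_i),\qquad 0\le k_i\le K,$$
*where $G_0$ is a sum of at most $L$ simple or exponential terms and each $\lambda_i$ has a window of length at least $1/2$. If $\rho(F-G)\le\eta$ for some $F$ with $\|F\|\le1$, then*
$$\rho\Big(\sum_{i:\,k_i=0}c_i\,p^{(j)}(\lambda_i)-H\Big)\le\varepsilon \tag{4}$$
*for a sum $H$ of at most $2n'$ simple terms and at most $n'/K$ $p$-terms.*

**Proof.** We first note that an affine map sending three distinct points $z_1,z_2,z_3$ of $\bigcup_k\Lambda_k$ to distinct points $z_1',z_2',z_3'$ of this set is the identity. Indeed,
$$(z_3-z_1)(z_2'-z_1')=(z_3'-z_1')(z_2-z_1)$$
must be a polynomial identity. Unique factorization gives $\{z_1,z_3\}=\{z_1',z_3'\}$ and $\{z_1,z_2\}=\{z_1',z_2'\}$.

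Suppose that the lemma fails, and take counterexamples with $A_\nu\to\infty$ and $\eta_\nu\to0$. We suppress the index $\nu$. Along a subsequence, $j$, $n'$ and the $k_i$ are fixed, and each $\lambda_i$ either tends to infinity in norm or has a nonconstant limit. By (3), indices of the first type contribute to the sum in (4) only on sets of measure tending to $0$.

Group the other indices according to their limits. For a group $\Gamma$ with limit $\lambda$, write $p(t)=\sum_\mu a_\mu(t)t^\mu$ and put
$$H_\Gamma=\sum_\mu q_\mu\,a_\mu(\lambda),\qquad q_\mu=\sum_{i\in\Gamma,\ k_i=0}c_i\,(t^\mu)^{(j)}\big|_{t=\lambda_i}.$$
This $p$-term equals the contribution of $\Gamma$ to the sum in (4), off a set of measure tending to $0$.

If the window of $\lambda$ contains at most one knot of $p$, then $H_\Gamma$ is a sum of two simple terms on $I$. At most $n'/K$ groups have $K$ or more members. We therefore obtain a contradiction once we show that $\|H_\Gamma\|\to0$ for every group with fewer than $K$ members whose window contains two knots of $p$.

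For such a group, some $k\in\{1,\dots,K\}$ differs from all $k_i$, $i\in\Gamma$. At least $2L+2n+\sigma+1$ of the hyperplanes $\{\lambda=z\}$, $z\in\Lambda_k$, meet the interior of $I$. Apply Lemma 2.1 to $G$, absorbing the factor $A$ into the coefficients. At most $2L$ of these hyperplanes also arise from $G_0$. By the first paragraph, at most two arise from any other group. Hence at least $\sigma+1$ of them arise from $\Gamma$ alone.

Consider two cells adjacent along one of these last hyperplanes. The corresponding entire functions differ by
$$\pm\frac{\sigma!}{(\sigma-j)!}\,A\,e_z\sum_{i\in\Gamma,\ k_i=0}c_i(\lambda_i-z)^{\sigma-j}.$$
This difference is bounded on $I$ by Lemma 2.1(b). Since $A\to\infty$, the sum tends to $0$ uniformly. The polynomials $(t-z)^{\sigma-j}$ for these $\sigma+1$ values of $z$ span $\Pi^1_{\sigma-j}$. Thus $\|q_\mu\|\to0$ for every $\mu$, as required. □

## 3. The activation function and the approximation of polynomials

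Fix $s\ge0$ and a sequence satisfying (2). Put
$$\sigma=4s+3,\qquad C_0=\sigma+9,\qquad \kappa_j=\delta_j-d+1\in[0,1].$$
Let $\kappa$ be the least positive $\kappa_j$, or $1$ if there is none. We need the usual ridge representation of a polynomial, with a rough bound on its coefficients.

**Lemma 3.1.** *There is $a=a(d)\in\mathbb N$ such that every $U\in\Pi_m^d$ with $m\ge2$ and $\|U\|\le1$ can be written as*
$$U=m^{am}\sum_{i=1}^{(m+1)^{d-1}}P_i(\lambda_i),$$
*where $\lambda_i(I)\subset[-1,1]$ and the $P_i\in\Pi_m^1$ have coefficients in $[-1,1]$.*

**Proof.** The Lagrange fundamental polynomials for the nodes $0,\dots,m$ have coefficients of modulus at most $(m+1)!$. Interpolating $U(X/m)$ on $\{0,\dots,m\}^d$ shows that the coefficients of $U$ have modulus at most $m^{Cm}$.

For $|\alpha|=k\le m$, the coefficient of $u_2^{\alpha_2}\cdots u_d^{\alpha_d}$ in $(x_1+u_2x_2+\dots+u_dx_d)^k$ is $k!X^\alpha/\alpha!$. Interpolation at $u\in\{0,\dots,m\}^{d-1}$ therefore expresses $X^\alpha$ through the $k$th powers of the functions $(x_1+u_2x_2+\dots+u_dx_d)/(dm)$, with coefficients of modulus at most $m^{Cm}$. Summing over $\alpha$ proves the lemma. □

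**The profiles.** For $M\ge2$, put $R_M=M^{(a+1)M}$. For $P\in\Pi_M^1$ and $0\le j\le s$, define a spline $S_{j,M}P$ as follows. It vanishes outside $[-2,2)$. On $[-2,2)$ it is the $j$-fold integral of the step function equal to $P^{(j)}(\nu/R_M)$ on $[\nu/R_M,(\nu+1)/R_M)$, normalized so that its derivatives of order less than $j$ agree with those of $P$ at $0$. It has degree at most $j$ and depends linearly on $P$. Its $4R_M+1$ knots depend only on $M$.

List all triples $(j,M,P)$ in which the coefficients of $P$ belong to $[-1,1]\cap R_M^{-1}\mathbb Z$, in order of nondecreasing $M$. Denote the $\ell$th triple by $(j_\ell,M_\ell,P_\ell)$, and put
$$p_\ell=S_{j_\ell,M_\ell}P_\ell,\qquad K_\ell=\lceil M_\ell^{\kappa_{j_\ell}}\rceil .$$
For $M\ge3$, at least $R_{M-1}^M$ triples precede those of degree $M$. Hence $p_\ell$ has at most $C\ell$ knots.

Fix a kernel $\beta(t)=(1-t^2)_+^{s+1}v(t)$, with $v\in\Pi^1_s$, that has integral $1$ and vanishing moments of orders $1,\dots,s$. Write $\beta_h(t)=h^{-1}\beta(t/h)$.

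**The construction.** We place blocks on $(2,\infty)$, from left to right, in stages $\ell=1,2,\dots$. Let $\Phi_\ell$ be the sum of the blocks placed in the first $\ell$ stages, and let $Z_\ell$ be their total number of knots. We start with $\Phi_0=0$ and $Z_0=0$. Stage $\ell$ has four steps, whose order matters. In them we write $K=K_\ell$.

*Step 1.* Put $M^*=\max(M_\ell,\lceil\ell^{1/\kappa}\rceil)$ and
$$L_\ell=\ell\,(C_0+Z_{\ell-1}+8R_{M^*}+2),\qquad Q=2L_\ell+2\ell+\sigma+1,\qquad Y=R_{M_\ell}(KQ+1).$$
The spline $p(t)=p_\ell(t/Y)$ has integer knots, with $KQ$ integers strictly between any two consecutive ones. Divide each such set of integers into $K$ classes, numbered $1,\dots,K$, of $Q$ elements each. These data already determine the number $Z_\ell$ of knots produced by the next steps. We have $Z_\ell>Z_{\ell-1}$, and so $Z_\ell\ge\ell$.

*Step 2.* For every $n\ge1$ with $Z_{\ell-1}\le n<Z_\ell$, put $\ell_n=\ell-1$. Let $\zeta_n$ be given by Lemma 2.2 for $C_0n$ terms, accuracy $e^{-2n}$ and the finite family
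$$\mathcal G_n=\{\Phi_{\ell_n}\}\cup\{p_i:\ i\le n\ \text{ or }\ M_i\le n^{1/\kappa}\}.$$
With the numbers $\eta_i$ chosen in the earlier stages, define
$$\varepsilon_\ell=\frac{2^{-\ell}}{Z_\ell}\min\{1,\ \eta_i\ (i<\ell),\ \zeta_n\ (n<Z_\ell)\},\qquad h=\frac{\varepsilon_\ell}{10d}. \tag{5}$$

*Step 3.* At every integer of class $k$, place a B-spline of degree $\sigma$ whose $\sigma+2$ simple knots lie within $h$ of that integer. Let $T_k$ be the sum of these B-splines. Choose all the knots of $T_1,\dots,T_K$ algebraically independent.

Apply Lemma 2.3 with $n=\ell$, $L=L_\ell$ and $\varepsilon=\varepsilon_\ell$. It gives $A_\ell$ and $\eta_\ell$, and we may assume $\eta_\ell\le\varepsilon_\ell$. The blocks of the stage are
$$g_0=p*\beta_h+A_\ell(T_1+\dots+T_K),\qquad g_k=T_k\quad(1\le k\le K).$$
We call $g_0$ the *main block*. All the blocks are splines of class $C^s$, supported in $J=[-2Y-1,2Y+1]$. The knots of $p*\beta_h$ are the points $z\pm h$, where $z$ is a knot of $p$. Off the $h$-neighbourhood of $\mathbb Z$, we have $g_0=p$ and $g_k=0$ for $k\ge1$.

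*Step 4.* Choose $\tau>0$ with $\tau|g_k|\le2^{-\ell}$ for all $k$. Place the functions $\tau g_k(t-t_k)$, $k=0,\dots,K$, one after another, with integer shifts $t_k$. Make the gap before each *block interval* $t_k+J$ at least $2d\ell/\eta_\ell$ times the total length of the block intervals placed so far, this one included.

Finally, let $\varphi_0\in C^s(\mathbb R)$ equal $0$ on $(-\infty,-2]$, $e^t$ on $[-1,1]$ and $1$ on $[2,\infty)$. On the two remaining intervals, use Hermite polynomials of degree at most $2s+1$. Define
$$\varphi=\varphi_0+\Phi,\qquad \Phi=\lim_{\ell\to\infty}\Phi_\ell. \tag{6}$$
The sum of the blocks is locally finite, so $\varphi\in C^s(\mathbb R)$. The function $\varphi$ is sigmoidal and admissible.

**Theorem 3.2.** *Let $\varphi$ be given by (6), and let $0\le j\le s$ and $m\ge2$. For every $U\in\Pi_m^d$ there is an FNN $N$ with at most $Cm^{\delta_j}$ neurons such that*
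$$\|U-N\|_j\le C2^{-m}\|U\|.$$

**Proof.** Let $P\in\Pi_m^1$ have coefficients in $[-1,1]$. Round them to obtain a listed triple $(j,m,P_\ell)$, and use the notation of stage $\ell$. For $|u|\le1$ we have $\varphi(Yu+t_k)=1+\tau g_k(Yu)$. Since $\varphi(2)=1$, the function
$$(p_\ell*\beta_{h/Y})(u)=g_0(Yu)-A_\ell\sum_{k=1}^Kg_k(Yu)$$
is represented on $[-1,1]$ by a network with $K+2\le4m^{\kappa_j}$ neurons.

The derivatives of $P_\ell$ up to order $s+1$ are bounded by $C3^m$ on $[-2,2]$. Hence the derivatives of $p_\ell-P_\ell$ up to order $j$ are bounded on $(-2,2)$ by $C3^m/R_m$. On this interval they are also weak derivatives, so they commute with the convolution. Since $h/Y\le1/R_m$, we obtain
$$\|p_\ell*\beta_{h/Y}-P\|_{C^j[-1,1]}\le C3^m/R_m .$$

Apply this to each polynomial $P_i$ in Lemma 3.1. The total number of neurons is at most $4m^{\kappa_j}(m+1)^{d-1}\le Cm^{\delta_j}$. The error is at most $C(m+1)^{d-1}3^mm^{-m}\|U\|\le C2^{-m}\|U\|$. □

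## 4. Upper and lower bounds for the errors of simultaneous approximation

We first describe the bounded derivatives of the networks generated by (6).

**Theorem 4.1.** *Let $\varphi$ be given by (6), let $|\gamma|=j\le s$, and suppose that $\kappa_j>0$. If $N\in\mathcal N_{\varphi,n}$ and $\|D^\gamma N\|\le1$, then*
$$\int_I|D^\gamma N-G|\,dX\le e^{-2n}$$
*for a sum $G$ of at most $C_0n$ terms of the following kinds:*

(a) *simple terms and loose exponential terms;*

(b) *$g$-terms with $g\in\{\Phi_{\ell_n},p_1,\dots,p_n\}$;*

(c) *$p_\ell$-terms with $\ell>n$, the sum of $M_\ell^{\kappa_j}$ over all these terms being at most $n$.*

**Proof.** After changing the coefficients, we can write
$$F=D^\gamma N=\sum_{i=1}^nc_i\varphi_0^{(j)}(\lambda_i)+\sum_{i=1}^nc_i\Phi^{(j)}(\lambda_i).$$
Almost everywhere, each summand of the first sum is a sum of at most six simple or exponential terms. A window shorter than $1/2$ contains at most $\sigma+2$ knots of $\Phi$, so the corresponding summand of the second sum is a sum of at most $\sigma+3$ simple terms. We keep all these summands unchanged.

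Each remaining nonzero summand has a window of length at least $1/2$ that meets a block interval. Assign it to the stage of the last block interval that its window meets. Let $V_\ell$ be the sum of the summands assigned to stage $\ell$, and let $n_\ell$ be their number. If $\ell\le\ell_n$, these summands are $\Phi_{\ell_n}$-terms, and we keep them too.

Now let $\ell>\ell_n$, so that $n<Z_\ell$. If a window meets more than one block interval, it contains the gap before the last one. By Step 4 and (3), the summand then vanishes off a set of measure at most $\eta_\ell/(2\ell)\le\varepsilon_\ell$.

For any window of length at least $1/2$, (3) shows that $\lambda_i(X)$ lies within $h$ of $\mathbb Z$ on a set of measure at most $10dh=\varepsilon_\ell$. For windows meeting only one block interval, absorb the shift and the factor $\tau$ into $\lambda_i$ and $c_i$. We obtain
$$\rho(V_\ell-V_\ell')\le n\varepsilon_\ell,\qquad V_\ell'=\sum c_i\,p^{(j)}(\lambda_i). \tag{7}$$
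Here $p=p_\ell(\cdot/Y)$, and the sum runs over the windows meeting only the main block interval of stage $\ell$. For $\ell_n<\ell\le n$, put $H_\ell=V'_\ell$. This is a sum of terms of kind (b).

For $\ell>n$ we claim that
$$\rho(V_\ell-H_\ell)\le(n+1)\varepsilon_\ell\le Z_\ell\varepsilon_\ell, \tag{8}$$
where $H_\ell=0$ if $j_\ell<j$, and otherwise $H_\ell$ is a sum of at most $2n_\ell$ simple terms and at most $n_\ell/K_\ell$ $p_\ell$-terms. If such an $H_\ell$ contains a $p_\ell$-term, then $j_\ell\ge j$, and (2) gives
$$M_\ell^{\kappa_j}\le K_\ell\le n_\ell\le n. \tag{9}$$

We prove the claim by downward induction over the finitely many stages that occur. If $j_\ell<j$, then $p^{(j)}=0$ and (7) suffices. Otherwise, alter $F$ by replacing $V_i$ with $H_i$ for all $i>\ell$, and by dropping the summands of stage $\ell$ whose windows meet several block intervals. By (5) and the induction hypothesis, the resulting function $\widetilde F$ satisfies
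$$\rho(F-\widetilde F)\le\sum_{i>\ell}2^{-i}\eta_\ell+\frac{n\eta_\ell}{2\ell}\le\eta_\ell .$$

Apart from the spikes $T_0,\dots,T_K$ of stage $\ell$, the function $\widetilde F$ has the following parts.

- The summands kept in the first paragraph give at most $C_0$ simple or exponential terms per neuron.
- Those of stages below $\ell$ give at most $Z_{\ell-1}$ simple terms each.
- Those coming from $p*\beta_h$ in stage $\ell$ give at most $8R_{M^*}+2$ simple terms each.
- For $i>\ell$, (9) shows that any $p_i$-term in $H_i$ has $M_i\le n^{1/\kappa}\le M^*$. So $H_i$ gives at most $n_i(4R_{M^*}+3)$ simple terms.

In total there are at most $L_\ell$ such terms. Hence Lemma 2.3, as used in Step 3, applies to $\widetilde F$. It gives $H_\ell$ with $\rho(V'_\ell-H_\ell)\le\varepsilon_\ell$. Together with (7), this proves (8).

Now replace $V_\ell$ by $H_\ell$ for every $\ell>\ell_n$. By (5), (7) and (8), the result differs from $F$ by at most $\sum_\ell2^{-\ell}\zeta_n\le\zeta_n$ in the sense of $\rho$. It has at most $C_0n$ terms, and by (9) all its splines belong to $\mathcal G_n$. The sum in (c) is at most $\sum_\ell(n_\ell/K_\ell)K_\ell\le n$. The choice of $\zeta_n$ from Lemma 2.2 completes the proof. □

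Next we count the signs of the moments of these functions.

**Lemma 4.2.** *Let $m\ge2$ and $n\le m^d$, and let $U_y$ be $m^d$ polynomials of degree at most $C_1m$. Consider the vectors in $\{\pm1\}^{m^d}$ of the form $\big(\operatorname{sgn}\int_IU_yG\big)_y$.*

(i) *If $G$ ranges over the sums $\sum_{i=1}^ng_i(\lambda_i)$ with continuous $g_i$, their number is at most $\exp(Cnm\log m)$.*

(ii) *If $G$ ranges over the sums in Theorem 4.1, their number is at most $\exp(Cnm^{1-\kappa_j}\log m)$.*

**Proof.** By Warren's theorem [17], $L$ real polynomials of degree at most $D$ in $V$ variables have at most $(4eDL)^V$ sign vectors with no zero entry. We divide the functions $G$ into cases, in each of which all the moments are fixed polynomials of degree $O(m)$ in a common list of variables. Treating the variables as independent only increases the count. Since the signs are strict, we may first perturb each term slightly in $L^1(I)$ so that no denominator below vanishes.

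Let $\lambda(X)=w\cdot X+b$, and let $g^{[1]},g^{[2]},\dots$ be successive antiderivatives of $g$. For a polynomial $U$, repeated integration by parts gives
$$\int_IU\,g(\lambda)\,dX=\sum_{v\in\{\pm1\}^d}v_1\cdots v_d\sum_{|\nu|\le\deg U}\frac{(-1)^{|\nu|}D^\nu U(v)}{w_1^{\nu_1+1}\cdots w_d^{\nu_d+1}}\;g^{[|\nu|+d]}(\lambda(v)). \tag{10}$$
We apply this with $U=qU_y$, where $q\in\Pi_\sigma^d$.

For an arbitrary $g$, take as variables the coefficients of $q$, the numbers $1/w_i$ and the values of the antiderivatives in (10). These are $O(m)$ variables, which proves (i). The same count holds for any $g$-term.

If $g$ is a fixed step function with $Z$ knots, first specify the interval between knots that contains each $\lambda(v)$. There are at most $(Z+1)^{2^d}$ choices. The antiderivatives are then fixed polynomials in $\lambda(v)$, so $O(1)$ variables suffice. Thus a simple term or a term of kind (b) needs $O(1)$ variables and at most $(Cn)^C$ cases, including the choice of $g$.

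Consider a term of kind (c) with $M=M_\ell\le m$. Specify $M$, $j_\ell$ and the intervals containing the $\lambda(v)$, and add the coefficients of $P_\ell$ to the variables. Since $S_{j_\ell,M}$ is linear and $\log R_M\le CM\log m$, this takes $O(M)$ variables and $\exp(CM\log m)$ cases. If $M>m$, use the description with $O(m)$ variables, which does not require $M$ to be specified.

A loose exponential term is supported on a polytope that splits into $O(1)$ simplices. For a simplex $\Delta$ with vertices $v_0,\dots,v_d$, the Hermite–Genocchi formula gives
$$\int_\Delta ce^{w\cdot X}dX=\sum_{i=0}^d\big(c\,d!\operatorname{vol}(\Delta)\,e^{w\cdot v_i}\big)\prod_{k\ne i}\frac1{w\cdot(v_i-v_k)} .$$
Apply the differential operator $U_y(\partial/\partial w)$. The moment becomes a polynomial of degree $O(m)$ in the expressions in parentheses, the reciprocals in the product and the coordinates of the vertices. These are $O(1)$ variables.

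Finally, $\min(M,m)\le M^{\kappa_j}m^{1-\kappa_j}$ and $\log n\le d\log m$. By condition (c), the total number of variables is $O(nm^{1-\kappa_j})$, and the number of cases is at most $\exp(Cnm^{1-\kappa_j}\log m)$. Warren's theorem gives (ii). □

**Lemma 4.3.** *Let $\alpha\le\gamma$ coordinatewise and $|\gamma|=j<r$. For every $m\ge2$ there are $m^d$ polynomials $U_y$ of degree at most $C_1m$, with $\|U_y\|\le Cm^d$, and functions $f_\xi\in W^r$, $\xi\in\{\pm1\}^{m^d}$, with the following property. If $N\in C^j(I)$ and $\|D^\alpha(f_\xi-N)\|\le cm^{|\alpha|-r}$, then*
$$\xi_y\int_IU_yD^\gamma N\,dX\ge cm^{j-r}\quad\text{for all }y. \tag{11}$$

**Proof.** Divide $[-\frac12,\frac12]^d$ into $m^d$ equal cubes with lower corners $y$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$, and put
$$f_\xi=c_1m^{-r}\sum_y\xi_y\psi(m(X-y)),\qquad \chi_y=m^d(D^\gamma\psi)(m(X-y)).$$
For a small $c_1>0$ we have $f_\xi\in W^r$. Also $\int_I\chi_yD^\gamma f_\xi=c_2\xi_ym^{j-r}$ with $c_2>0$.

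Let $\Omega=\prod_i(1-x_i^2)^j$. The derivatives of order $k\le j+1$ of $\chi_y/\Omega$, extended by zero, have $L^1$ norms $O(m^k)$. Substitute $x_i=2\cos t_i$ and convolve with a product of Jackson kernels of order $bm$, where $b\in\mathbb N$. The substitution is nonsingular on $I$, and convolution commutes with differentiation. We thus obtain algebraic polynomials $Q_y$ of degree $O(bm)$, with $\|Q_y\|\le Cm^d$, such that $U_y=\Omega Q_y$ satisfies
$$\|D^\nu(U_y-\chi_y)\|_{L^1(I)}\le Cm^{|\nu|}/b,\qquad |\nu|\le j .$$

For a sufficiently large fixed $b$, it follows that $\xi_y\int_IU_yD^\gamma f_\xi\ge\frac12c_2m^{j-r}$. The factor $\Omega$ removes the boundary terms in integration by parts, so
$$\Big|\int_IU_yD^\gamma(f_\xi-N)\Big|\le\|D^{\gamma-\alpha}U_y\|_{L^1(I)}\,\|D^\alpha(f_\xi-N)\|\le Cc\,m^{j-r}.$$
Taking $c$ small proves (11). □

We are ready for the main theorem.

**Theorem 4.4.** *Let $d\ge2$, let $s\ge0$ be an integer, and let $\delta_0,\dots,\delta_s$ satisfy (2). There is a sigmoidal $\varphi\in C^s(\mathbb R)$, equal to $e^t$ on $[-1,1]$, such that the following hold for all integers $0\le j\le s$ and $r>j$.*

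(i) *For every $f\in W^r$ and $n\ge1$ there is $N\in\mathcal N_{\varphi,n}$ with*
$$\|D^\alpha f-D^\alpha N\|\le Cn^{-(r-|\alpha|)/\delta_j}\qquad\text{for all }|\alpha|\le j .$$

(ii) *For every $|\alpha|\le j$ and every sufficiently large $n$ there is $f\in W^r$ such that*
$$\|D^\alpha f-D^\alpha N\|\ge c\,(n\log n)^{-(r-|\alpha|)/\delta_j}$$
*for all $N\in\mathcal N_{\varphi,n}$ with $\|N\|_j\le e^n$.*

*Consequently, for all sufficiently large $n$,*
$$c\,(n\log n)^{-(r-j)/\delta_j}\le E_n(\varphi;r,j)\le Cn^{-(r-j)/\delta_j}, \tag{12}$$
*and $\delta(\varphi;r,j)=\delta_j$.*

**Proof.** Take $\varphi$ from (6). By the simultaneous Jackson theorem [18], applied to an extension of $f\in W^r$, there are $U\in\Pi_m^d$ with
$$\|f-U\|_i\le Cm^{i-r},\qquad 0\le i<r. \tag{13}$$
Apply Theorem 3.2 with $m=\lfloor cn^{1/\delta_j}\rfloor$ and a small $c$. This proves (i) for large $n$. For the remaining $n$, take $N=0$.

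For (ii), choose $\gamma\ge\alpha$ with $|\gamma|=j$, and put $m=\lceil(C_2n\log n)^{1/\delta_j}\rceil$. Since $d=\delta_j+1-\kappa_j$, a large constant $C_2$ ensures that, for all large $n$,
$$n\le m^d,\qquad \exp(Cnm^{1-\kappa_j}\log m)<2^{m^d}.$$
Apply Lemma 4.2 to the polynomials of Lemma 4.3, using part (i) if $\kappa_j=0$ and part (ii) otherwise. Some sign vector $\xi$ is not attained.

Suppose that $N\in\mathcal N_{\varphi,n}$ satisfies $\|N\|_j\le e^n$ and $\|D^\alpha(f_\xi-N)\|\le cm^{|\alpha|-r}$. Then (11) holds. If $\kappa_j=0$, this is already a contradiction, because $D^\gamma N$ is a sum of $n$ continuous ridge functions.

If $\kappa_j>0$, apply Theorem 4.1 to $e^{-n}N$. The resulting $G$ satisfies
$$\Big|\int_IU_y(D^\gamma N-e^nG)\,dX\Big|\le Cm^de^{-n}<cm^{j-r}$$
for large $n$. Hence $G$ has the sign vector $\xi$, again a contradiction. This proves (ii).

A network with $\|N\|_j>e^n$ has $\|f-N\|_j>1$ for every $f\in W^r$. Therefore (i) and (ii), with $|\alpha|=j$, give (12). □

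It remains to show that no other sequences occur.

**Theorem 4.5.** *Let $d\ge2$ and $0\le s<r$. For every admissible $\varphi\in C^s(\mathbb R)$,*
$$d-1\le\delta(\varphi;r,0)\le\dots\le\delta(\varphi;r,s)\le d .$$

**Proof.** The last inequality is (1). The first is the ridge function lower bound. It also follows from the argument for $j=\kappa_j=0$ above, which uses only the continuity of $\varphi$.

Let $i<j\le s$, and suppose that $E_n(\varphi;r,j)\le Cn^{-(r-j)/\delta}$. Extension from $I$, followed by convolution at scale $1/m$ with a smooth compactly supported kernel that reproduces $\Pi_j^d$, gives operators $J_m$ satisfying
$$\|g-J_mg\|_i\le Cm^{i-j}\|g\|_j,\qquad \|J_mg\|_r\le Cm^{r-j}\|g\|_j .$$
Let $n$ be large and take $m=cn^{1/\delta}$ with a small $c$. Then, for every $g\in C^j(I)$, some $N\in\mathcal N_{\varphi,n}$ satisfies $\|J_mg-N\|_j\le\frac12\|g\|_j$.

Given $f\in W^r$, choose $N_0\in\mathcal N_{\varphi,n}$ so that $g_0=f-N_0$ has $\|g_0\|_j\le Cm^{j-r}$. Then choose $N_{k+1}\in\mathcal N_{\varphi,n}$ successively so that
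$$g_{k+1}=J_mg_k-N_{k+1},\qquad \|g_{k+1}\|_j\le\tfrac12\|g_k\|_j .$$
For $T=\lceil j\log_2m\rceil$ we obtain
$$\Big\|f-\sum_{k=0}^TN_k\Big\|_i=\Big\|g_T+\sum_{k=0}^{T-1}(g_k-J_mg_k)\Big\|_i\le Cm^{i-j}\|g_0\|_j\le Cn^{-(r-i)/\delta}.$$
This network has $O(n\log n)$ neurons, so $\delta(\varphi;r,i)\le\delta$. Letting $\delta$ decrease to $\delta(\varphi;r,j)$ completes the proof. □

**Remark.** Theorems 4.4 and 4.5 give the result announced in Section 1. For example, take $d=2$, $r\ge2$, $\delta_0=1$ and $\delta_1=\dots=\delta_s=2$. Every $f\in W^r$ is then uniformly approximated with order $n^{-r}$, the best order available from ridge functions. If the network and its first derivatives must be bounded, even by $e^n$, the worst-case error of the values is at least $c(n\log n)^{-r/2}$. For this activation function, the bound (1) is sharp up to logarithms for simultaneous approximation, although it can be squared for the values alone.

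The functions (6) are not monotone, and their parameters are obtained by compactness. We leave open whether they can be chosen in $C^\infty(\mathbb R)$ and whether the logarithm in (12) can be removed.
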